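\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
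\newcommand{\Dsel}{D_{\mathrm{sel}}}
\newcommand{\Drec}{D_{\mathrm{recal}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cpgen}{\texttt{CP-Gen}}
\newcommand{\cpgenrecal}{\texttt{CP-Gen-Recal}}
\newcommand{\cpint}{\texttt{CP-Int}}
\newcommand{\cpintrecal}{\texttt{CP-Int-Recal}}

\title{Efficient Conformal Prediction with General Function Classes\\ and Arbitrary Monotone Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to match the most efficient prediction set in a given class while keeping valid coverage. Bai et al.\ (2022) proved that constrained empirical risk minimization does this approximately if the class has low capacity for both the coverage loss and the efficiency loss. Their efficiency bound under exact coverage also needs Lipschitz and density conditions.

We show that the capacity condition on the efficiency loss can be dropped. Our algorithm perturbs the empirical objective with random signs and outputs the intersection of all its near-minimizers. For every bounded efficiency loss that is monotone under inclusion, even one that depends on the label, the excess loss is controlled by the Rademacher complexity of the coverage indicators alone. A recalibrated version has exact finite-sample coverage and needs no Lipschitz or density condition. For VC dimension $d$, miscoverage level $\alpha$ and losses in $[0,1]$, its excess loss is $O(\sqrt{d\log(1/\alpha)/(\alpha n)})$, which is minimax optimal in all three parameters. We also find the optimal trade-off between excess loss and coverage slack, and show that a class can be matched under every bounded monotone loss if and only if its VC dimension is finite.
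\end{abstract}

\section{Introduction}

A prediction set should contain the true label with a prescribed probability, and it should be small. Conformal prediction \citep{vovk} secures the first property for any distribution. The second is measured by an \emph{efficiency loss} that varies with the application. It may be the length of an interval, the number of wrong labels in a list, or the distance from the true label to the farthest label in the set.

\citet{bai} treat all such losses at once. Their algorithm \cpgen{} minimizes the empirical efficiency loss over a class $\cC$ of prediction sets under an empirical coverage constraint. Its guarantee involves two uniform deviations over $\cC$: the coverage error is governed by $\eps_\cov$, and the excess efficiency loss by $\eps_\eff$. The first does not control the second. Even for a class of VC dimension one, with size measured by truncated cardinality, every rule that returns a member of the class can have constant excess loss (Proposition~\ref{prop:need}).

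This paper shows that $\eps_\eff$ is nevertheless unnecessary. We use a property that \citet{bai} already assume, namely that shrinking a set cannot increase its efficiency loss. On each example, an intersection of candidates is therefore as efficient as the best of them, and we need not learn which candidate that is. The difficulty is that an intersection of many sets may cover almost nothing. A random perturbation resolves this by making the retained candidates agree on whether a new example is covered. Our contributions are the following.

\begin{itemize}[leftmargin=1em]
\item We introduce \cpint{} (Conformal Prediction by Intersection). It satisfies the guarantee of \cpgen{}, in expectation and up to constants, with $\eps_\eff$ replaced by the Rademacher complexity of the coverage indicators (Theorem~\ref{thm:main}). The efficiency loss need only be bounded and monotone. A variant holds with high probability.
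\item We give a version with exact finite-sample coverage (Theorem~\ref{thm:recal}). Its efficiency bound dispenses with $\eps_\eff$, the Lipschitz condition, the density condition and the relaxation parameter of \citet{bai}.
\item We prove matching lower bounds for VC classes, both under exact coverage and when some slack in coverage is allowed (Theorem~\ref{thm:minimax}). It follows that finite VC dimension is necessary and sufficient for matching a class under every bounded monotone loss (Corollary~\ref{cor:char}).
\end{itemize}

\subsection{Related work}

\paragraph{Efficiency guarantees for prediction sets}
\citet{scott} analyze constrained empirical risk minimization for minimum-volume sets, where the volume is known and only coverage is estimated. \citet{gao} obtain conformal volume guarantees for structured VC families in that setting; with features, they use an estimate of the conditional distribution function. When the expected size must be estimated, analyses such as those of \citet{chen}, \citet{bai} and \citet{lebars} control it uniformly over the class. \citet{yang} and \citet{liang} select among conformal predictors and bound the resulting width under regularity conditions. \citet{liang} evaluate the size at the test feature, which is possible when the loss ignores the label. We know of no earlier guarantee for general monotone losses that depends only on the capacity of the coverage indicators.

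\paragraph{Techniques}
Perturbing an objective to stabilize its minimizer is the idea behind the isolation lemma \citep{mvv} and follow-the-perturbed-leader \citep{kalai}. Links between Rademacher averages and transductive prediction appear in \citet{cbs} and \citet{dughmi}. Sets of empirical near-minimizers are used for abstention by \citet{elyaniv} and for leave-one-out aggregation by \citet{qian}. The new step here is Lemma~\ref{lem:loo}, which perturbs only the coverage indicators and obtains agreement among the near-minimizers of an objective of unrestricted complexity. Our high-probability bound uses the martingale argument of \citet{adenali}, and our lower bounds use the standard Assouad--Fano method. Our predictors are randomized; see \citet{min} for the caveats of judging such predictors by coverage and length alone.

\section{Preliminaries}

\paragraph{Prediction sets and coverage}
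Examples $z=(x,y)\in\cZ=\cX\times\cY$ are i.i.d.\ from an unknown distribution $P$. We identify a prediction set $x\mapsto C(x)$ with its graph $C\subseteq\cZ$, so $\cZ$ is the predictor that always returns all of $\cY$. Write
\[
m_C(z)=\ind{z\notin C},\qquad L_\cov(C)=\E\, m_C(z).
\]
We are given a class $\cC$ of prediction sets and a level $\alpha\in(0,1)$. The class may be a nested family $\{C_{\theta,t}\}$, but we never use nestedness. We write $\VC(\cC)$ for the VC dimension of $\{m_C:C\in\cC\}$. The suprema, unions and intersections below are assumed measurable, as they are for countable classes. The letters $c,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line.

\paragraph{Efficiency}
The efficiency loss $\ell(C;z)\ge0$ is defined for all measurable $C\subseteq\cZ$.

\begin{assumption}[Monotone and bounded loss]\label{ass}
If $C\subseteq C'$, then $\ell(C;z)\le\ell(C';z)$ for all $z$. There is a known $M>0$ such that $\ell(C;z)\le M$ for all $C\in\cC$ and all $z$.
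\end{assumption}

This assumption is in force throughout. Let $L_\eff(C)=\E\,\ell(C;z)$. The benchmark is
\[
\OPT=\inf\{L_\eff(C):C\in\cC,\ L_\cov(C)\le\alpha\}.
\]

\subsection{Constrained empirical risk minimization}

Let $\widehat L_\cov$ and $\widehat L_\eff$ be the empirical losses on a calibration set $\Dcal$ of size $n$, and put
\[
\eps_\cov=\sup_{C\in\cC}|\widehat L_\cov(C)-L_\cov(C)|,\qquad
\eps_\eff=\sup_{C\in\cC}|\widehat L_\eff(C)-L_\eff(C)|.
\]
\cpgen{} minimizes $\widehat L_\eff$ subject to $\widehat L_\cov\le\alpha+\eps_0$. By Proposition~2 of \citet{bai}, its output satisfies
\begin{equation}\label{eq:bai}
L_\cov\le\alpha+\eps_0+\eps_\cov,\qquad\text{and}\qquad L_\eff\le\OPT+2\eps_\eff\quad\text{if }\eps_0\ge\eps_\cov.
\end{equation}
Their second algorithm, \cpgenrecal{}, refits the threshold $t$ on fresh data to get exact coverage. With splits of equal size, its excess loss is $O(\eps_\eff+\eps_\cov+n^{-1/2})$ \citep[Appendix~D]{bai}. This bound assumes that $\eps_0\ge\eps_\cov$, that the loss is Lipschitz in $t$, and that every score has a density bounded below near its $(1-\alpha)$-quantile.

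\section{Conformal prediction with arbitrary monotone losses}

\subsection{Algorithm}

We first use $\Dcal$ to screen the class for coverage. For $\eps_0\ge0$, define the penalty
\[
\pen(C)=\frac M\alpha\big(\widehat L_\cov(C)-\alpha-\eps_0\big)_+ ,
\]
and form a candidate family $\cV$ in one of two ways.
\begin{itemize}[leftmargin=1em]
\item \emph{Hard screening} takes $\cV=\{C\in\cC:\pen(C)=0\}$. This is the feasible set of \cpgen{}, and we assume that it is nonempty.
\item \emph{Soft screening} takes $\cV=\{C\in\cC\cup\{\cZ\}:\pen(C)\le M\}$. Here we also assume $\ell(\cZ;\cdot)\le M$.
\end{itemize}
Algorithm~\ref{alg:int} then optimizes efficiency over $\cV$ on a second sample.

\begin{algorithm}[ht]
\caption{Conformal Prediction by Intersection (\cpint)}\label{alg:int}
\textbf{Input:} $\cV$ and $\pen$ computed from $\Dcal$; a fresh sample $\Dsel=(z_1,\dots,z_{n-1})$; a rate $\eta\in(0,1]$.
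\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Draw independent $\sigma_i\in\{-1,0,1\}$ with $\P(\sigma_i=1)=\P(\sigma_i=-1)=\eta/2$. For $C\in\cV$ set
\[
J(C)=\sum_{i=1}^{n-1}\big[\ell(C;z_i)+\pen(C)-8M\sigma_i\,m_C(z_i)\big].
\]
\item Let $\cN=\{C\in\cV:J(C)<\inf_\cV J+4M\}$, \ $A=\bigcap_{C\in\cN}C$, \ and $r=\inf_{C\in\cN}\pen(C)$.
\end{enumerate}
\textbf{Output:} $\widehat C=\cZ$ with probability $r/M$, and $\widehat C=A$ otherwise.
\end{algorithm}

Under hard screening $r=0$, so the output is always $A$. The default rate is $\eta=1$; smaller rates trade coverage for efficiency (Section~\ref{sec:opt}). If the candidates are intervals, boxes or convex sets, then so is $A(x)$. The family $\cN$ need not be listed, since $z\notin A$ exactly when $\inf\{J(C):C\in\cV,\ z\notin C\}<\inf_\cV J+4M$. Each membership query thus takes one additional constrained minimization.

\subsection{Theory}

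Our bounds involve two quantities, neither of which depends on $\ell$:
\[
\eps_\cV=\sup_{C\in\cV}|\widehat L_\cov(C)-L_\cov(C)|,\qquad
\Rad_\eta=\E\Big[\sup_{C\in\cV}\frac1n\sum_{i=1}^n\sigma_i\,m_C(z_i)\,\Big|\,\Dcal\Big].
\]
Here $z_1,\dots,z_n$ are fresh examples, and the $\sigma_i$ are as in Algorithm~\ref{alg:int}. By the definitions and the usual desymmetrization inequality,
\begin{equation}\label{eq:desym}
\eps_\cV\le\eps_\cov,\qquad \Rad_1\le2\,\E\eps_\cov+n^{-1/2}.
\end{equation}

\begin{theorem}[Generalization of \cpint]\label{thm:main}
With either screening rule, the following hold conditionally on $\Dcal$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item (Approximate coverage) \ $\E L_\cov(\widehat C)\le\alpha+\eps_0+\eps_\cV+8\Rad_\eta/\eta$.
\item (Efficiency) \ $\E L_\eff(\widehat C)\le\inf_{C\in\cV}\{L_\eff(C)+\pen(C)\}+16M\Rad_\eta$. In particular, if $\eps_0\ge\eps_\cov$, then
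\[
\E L_\eff(\widehat C)\le\OPT+16M\Rad_\eta .
\]
\end{enumerate}
\end{theorem}

Take $\eta=1$ and compare with \eqref{eq:bai}. The coverage bound has the same order, while $\eps_\eff$ is replaced by $O(M\,\E\eps_\cov+M/\sqrt n)$. The functions $\ell(C;\cdot)$ may form an arbitrarily rich class, for which $\eps_\eff$ stays of order $M$ at every sample size.

The proof is in Appendix~\ref{app:main}. Its idea is to add the test example to the sample, with a sign of its own. If the near-minimizers disagree about covering it, then its sign decides whether the new minimizer covers it. If this happened often, the minimizer would correlate with the random signs more strongly than $\Rad_\eta$ allows. The same accounting shows that the new minimizer usually belongs to $\cN$ already. By monotonicity, the \emph{test} loss of $A$ is then at most the \emph{training} loss of that minimizer, which we can bound without uniform convergence.

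Averaging over prefixes of $\Dsel$ gives bounds that hold with high probability.

\begin{corollary}[High-probability version]\label{cor:hp}
Run Algorithm~\ref{alg:int} with $\eta=1$ on the first $k-1$ points of $\Dsel$, where $k$ is uniform on $\{\lceil n/2\rceil,\dots,n\}$. With probability at least $1-\delta$ over $\Dsel$, the bounds of Theorem~\ref{thm:main} hold with the expectations taken over the algorithm's own randomness only, and with $\Rad_1$ replaced by $2\Rad_1+c\sqrt{\log(2/\delta)/n}$.
\end{corollary}

\subsection{Exact coverage by recalibration}

To make coverage exact, we keep the set $A$ and choose the probability of returning $\cZ$ from a third sample.

\begin{algorithm}[ht]
\caption{\cpint{} with recalibration (\cpintrecal)}\label{alg:recal}
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Compute $A$ by Algorithm~\ref{alg:int} with soft screening, $\eps_0=0$ and $\eta=1$.
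\item On a fresh sample $\Drec$ of size $n-1$, count the number $S$ of points outside $A$.
\end{enumerate}
\textbf{Output:} $\widehat C=\cZ$ with probability $p=\big(1-\frac{\alpha n}{S+1}\big)_+$, and $\widehat C=A$ otherwise.
\end{algorithm}

\begin{theorem}[Coverage and efficiency of \cpintrecal]\label{thm:recal}
For every class $\cC$, every monotone loss with values in $[0,M]$ and every $P$, Algorithm~\ref{alg:recal} satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item (Exact coverage) \ $\P(Y\in\widehat C(X))\ge1-\alpha$.
\item (Efficiency)
\[
\E L_\eff(\widehat C)-\OPT\le\frac M\alpha\,\E\big[\eps_\cV+24\Rad_1\big]+\frac{3M}{\sqrt{\alpha n}}
\le\frac{cM}\alpha\Big(\E\eps_\cov+\frac1{\sqrt n}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:recal}. The algorithm needs no knowledge of the capacity of $\cC$. The factor $M/\alpha$ takes the place of the ratio between the Lipschitz constant and the density bound in the analysis of \cpgenrecal{}. Either factor can be the smaller one when both are finite. The next section shows that $M/\alpha$ cannot be avoided in general.

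\section{Optimality}\label{sec:opt}

Consider all randomized algorithms that see $3n$ examples, may output any set, and satisfy $\E L_\cov(\widehat C)\le\alpha+\eps$ for every $P$. Define
\[
\cE_n(\cC,\ell,\eps)=\inf_{\text{algorithms}}\ \sup_P\ \big\{\E L_\eff(\widehat C)-\OPT\big\}.
\]
Let $\cE_{n,d}(\eps)$ be the supremum of this quantity over all spaces, all classes with $\VC(\cC)\le d$, and all monotone losses with values in $[0,M]$. The symbol $\asymp$ hides absolute constants only.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $d\ge1$, $\alpha\le1/4$ and $\eps_n=\sqrt{\alpha d\log(1/\alpha)/n}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item (Exact coverage or small slack) If $0\le\eps\le c_1\min\{\eps_n,\alpha\}$, then
\[
\cE_{n,d}(\eps)\asymp M\min\Big\{1,\sqrt{\frac{d\log(1/\alpha)}{\alpha n}}\Big\}.
\]
This rate is attained by \cpintrecal.
\item (Larger slack) If $c_2\eps_n\le\eps\le\alpha/16$, then
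\[
\cE_{n,d}(\eps)\asymp M\,\frac{\alpha d\log(1/\alpha)}{n\,\eps}.
\]
This rate is attained by \cpint{} with soft screening, $\eps_0=\eps/2$ and $\eta=(c_2\eps_n/\eps)^2$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds and the remaining results of this section are proved in Appendix~\ref{app:lower}. Part (b) shows that the trade-off between $\Rad_\eta/\eta$ and $M\Rad_\eta$ in Theorem~\ref{thm:main} is sharp. It also shows that a fixed slack buys an excess loss of order $1/n$ for every monotone loss.

The one capacity condition that remains is necessary, class by class.

\begin{corollary}[Characterization]\label{cor:char}
Let $\alpha\le1/4$. Then $\VC(\cC)<\infty$ if and only if $\limsup_n\cE_n(\cC,\ell,0)\le0$ for every bounded monotone loss $\ell$.
\end{corollary}

The loss that proves necessity here inspects $C$ at several feature values, as Assumption~\ref{ass} permits. The losses in all our other lower bounds depend on $C$ only through $C(x)$.

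Finally, both large intersections and monotonicity are needed.

\begin{proposition}[Limits of selection]\label{prop:need}
For all integers $N,q\ge1$, each of the following holds for some class of VC dimension at most one and all algorithms that see $N$ examples. Excess loss means the worst-case value of $\E L_\eff(\widehat C)-\OPT$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For the loss $\min\{|C(x)|,2\}$, an algorithm with output in $\cC\cup\{\cZ\}$ has excess loss at least $1/3$.
\item For some monotone loss in $[0,1]$, an algorithm that intersects at most $q$ members of $\cC$ has excess loss at least $1/2$, even if it chooses them after seeing the test feature.
\item For some non-monotone loss in $[0,1]$, every algorithm has excess loss at least $1/2$.
\end{enumerate}
\end{proposition}

By part (a), no sharper analysis of \cpgen{} or \cpgenrecal{} can remove $\eps_\eff$.

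\section{Conclusion}

For bounded monotone losses, the capacity of the coverage indicators alone suffices for learning efficient prediction sets, and intersecting perturbed near-minimizers attains the minimax rates. Our results are statistical: they assume that the objective $J$ can be minimized, and they use randomized predictors. It remains open whether differentiable surrogates or deterministic predictors can achieve the same bounds. Theorem~\ref{thm:minimax} also leaves open the dependence on $\alpha$ in the window $c_1\eps_n<\eps<c_2\eps_n$.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:hp}}\label{app:main}

Fix $\Dcal$, and hence $\cV$ and $\pen$. For $C\in\cV$ put $g_C(z)=\ell(C;z)+\pen(C)\in[0,2M]$. In Algorithm~\ref{alg:int}, let $U=\bigcup_{C\in\cN}C$. Then $U\setminus A$ is the set of examples on which the members of $\cN$ disagree.

\subsection{A leave-one-out inequality}

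\begin{lemma}\label{lem:loo}
Fix any $z_1,\dots,z_n\in\cZ$, and draw $\sigma_1,\dots,\sigma_n$ as in Algorithm~\ref{alg:int}. Let $J_i,\cN_i,A_i,U_i,r_i$ be computed from the pairs $(z_j,\sigma_j)$ with $j\ne i$. Put $\widehat\Rad=\E_\sigma\sup_{C\in\cV}\frac1n\sum_i\sigma_im_C(z_i)$. Then
\begin{align}
\frac1n\sum_{i=1}^n\P_\sigma(z_i\in U_i\setminus A_i)&\le\frac{8\widehat\Rad}\eta,\label{eq:loo1}\\
\frac1n\sum_{i=1}^n\E_\sigma\big[\ell(A_i;z_i)+r_i\big]&\le\frac1n\sum_{i=1}^ng_C(z_i)+16M\widehat\Rad\qquad\text{for every }C\in\cV.\label{eq:loo2}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda=8M$. Define the objective on all $n$ points and three optimal values:
\begin{gather*}
\Phi(C)=\sum_{j=1}^n\big[g_C(z_j)-\lambda\sigma_jm_C(z_j)\big],\\
\Phi^*=\inf_\cV\Phi,\qquad J_i^*=\inf_\cV J_i,\qquad F_i=\inf_{C\in\cV}\{J_i(C)+g_C(z_i)\}.
\end{gather*}
Thus $F_i$ is the value of $\Phi^*$ when $\sigma_i$ is set to zero, and $F_i\le J_i^*+2M$. Fix $\tau>0$. For each sign vector choose $\widetilde C\in\cV$ with $\Phi(\widetilde C)\le\Phi^*+\tau$, and let
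\[
e_i=J_i(\widetilde C)+g_{\widetilde C}(z_i)-F_i\ \ge0 .
\]
Since $J_i(\widetilde C)+g_{\widetilde C}(z_i)=\Phi(\widetilde C)+\lambda\sigma_im_{\widetilde C}(z_i)$, we have
\[
e_i+(F_i-\Phi^*)\le\tau+\lambda\sigma_im_{\widetilde C}(z_i).
\]
The set $\widetilde C$ is the same for all $i$. Averaging over $i$ and $\sigma$ therefore gives
\begin{equation}\label{eq:budget}
\frac1n\sum_i\E_\sigma e_i+\frac1n\sum_i\E_\sigma[F_i-\Phi^*]\le\tau+\lambda\widehat\Rad .
\end{equation}
The second sum will control disagreement, and the first will control efficiency.

\emph{Disagreement.} Fix $i$ and the signs other than $\sigma_i$. For $b\in\{0,1\}$ let
\[
a_b=\inf\{J_i(C)+g_C(z_i):C\in\cV,\ m_C(z_i)=b\},
\]
with $\inf\emptyset=+\infty$. At least one $a_b$ is finite. We have $F_i=\min\{a_0,a_1\}$ and $\Phi^*=\min\{a_0,a_1-\lambda\sigma_i\}$.

Put $u=|a_0-a_1|$. If $a_0\le a_1$, the values of $F_i-\Phi^*$ at $\sigma_i=1,0,-1$ are $(\lambda-u)_+,\,0,\,0$. If $a_1<a_0$, they are $\lambda,\,0,\,-\min\{u,\lambda\}$. In both cases
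\[
\E_{\sigma_i}[F_i-\Phi^*]=\tfrac\eta2(\lambda-u)_+\ \ge0 .
\]
If $z_i\in U_i\setminus A_i$, then $\cN_i$ contains a set that covers $z_i$ and a set that does not. Hence $a_0,a_1\in[J_i^*,J_i^*+6M]$, and $\lambda-u\ge2M$. It follows that
\begin{equation}\label{eq:gain}
\E_\sigma[F_i-\Phi^*]\ge\eta M\,\P_\sigma(z_i\in U_i\setminus A_i).
\end{equation}
Insert this in \eqref{eq:budget}, use $e_i\ge0$, and let $\tau\to0$. This proves \eqref{eq:loo1}.

\emph{Efficiency.} We claim that
\begin{equation}\label{eq:point}
\ell(A_i;z_i)+r_i\le g_{\widetilde C}(z_i)+e_i .
\end{equation}
If $\widetilde C\in\cN_i$, then $A_i\subseteq\widetilde C$ and $r_i\le\pen(\widetilde C)$, so monotonicity gives the claim. Otherwise $J_i(\widetilde C)\ge J_i^*+4M\ge F_i+2M$, and so $e_i\ge2M$. The left side of \eqref{eq:point} is at most $2M$, because $\cN_i$ is nonempty and $\ell$ is monotone. So the claim holds in this case too.

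By \eqref{eq:budget} and \eqref{eq:gain}, the average of $\E_\sigma e_i$ is at most $\tau+\lambda\widehat\Rad$. For any fixed $C\in\cV$, taking expectations in $\Phi(\widetilde C)\le\Phi(C)+\tau$ gives
\[
\frac1n\sum_i\E_\sigma\, g_{\widetilde C}(z_i)\le\frac1n\sum_ig_C(z_i)+\lambda\widehat\Rad+\frac\tau n .
\]
Add these two bounds, apply \eqref{eq:point}, and let $\tau\to0$. This proves \eqref{eq:loo2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:loo} to $\Dsel$ together with an independent test example $z_n$. In each inequality, the $n$ terms on the left have the same expectation. Therefore
\begin{equation}\label{eq:pop}
\E P(U\setminus A)\le\frac{8\Rad_\eta}\eta,\qquad
\E[L_\eff(A)+r]\le\inf_{C\in\cV}\{L_\eff(C)+\pen(C)\}+16M\Rad_\eta .
\end{equation}

(a) Each $C\in\cN$ satisfies $L_\cov(A)\le L_\cov(C)+P(U\setminus A)$ and $\widehat L_\cov(C)\le\alpha+\eps_0+\alpha\,\pen(C)/M$. Taking the infimum over $\cN$,
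\begin{equation}\label{eq:covA}
L_\cov(A)\le\alpha+\eps_0+\alpha r/M+\eps_\cV+P(U\setminus A).
\end{equation}
The final coin multiplies the miscoverage by $1-r/M$. Since $(1-r/M)(1+r/M)\le1$, the result is at most $\alpha+\eps_0+\eps_\cV+P(U\setminus A)$. Now use \eqref{eq:pop}.

(b) Averaged over the coin, the loss is at most $L_\eff(A)+r$, so \eqref{eq:pop} applies. If $\eps_0\ge\eps_\cov$, every $C\in\cC$ with $L_\cov(C)\le\alpha$ lies in $\cV$ and has zero penalty. \qed

\subsection{Proof of Corollary~\ref{cor:hp}}

We follow the forward and reverse martingale argument of \citet{adenali}. For the algorithm run on $z_1,\dots,z_{k-1}$, let $\psi_k(z)$ denote either $\P_\sigma(z\in U\setminus A)$ or $\E_\sigma[\ell(A;z)+r]/(2M)$. In both cases $\psi_k$ takes values in $[0,1]$ and is symmetric in $z_1,\dots,z_{k-1}$. Append an independent example $z_n$ to $\Dsel$ and put $W_k=\psi_k(z_k)$. Then $\E[W_k\mid z_1,\dots,z_{k-1}]=\int\psi_k\,dP$.

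Let $\mathcal G_k$ be generated by the multiset $\{z_1,\dots,z_k\}$ and by $z_{k+1},\dots,z_n$. Then $\mathcal G_k\subseteq\mathcal G_{k-1}$, and $W_k$ is $\mathcal G_{k-1}$-measurable. Moreover, $\E[W_k\mid\mathcal G_k]$ is the leave-one-out average on $z_1,\dots,z_k$. Apply the Azuma--Hoeffding inequality once in each time direction. With probability at least $1-\delta/4$,
\[
\operatorname*{avg}_k\int\psi_k\,dP\le\operatorname*{avg}_k\E[W_k\mid\mathcal G_k]+c\sqrt{\log(2/\delta)/n},
\]
where the averages run over $\lceil n/2\rceil\le k\le n$.

Bound each $\E[W_k\mid\mathcal G_k]$ by Lemma~\ref{lem:loo}, using a fixed $C$ within $M/\sqrt n$ of the infimum in \eqref{eq:pop}. The average of these bounds changes by at most $c/n$ when one example changes. By McDiarmid's inequality, it exceeds its mean by at most $c\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/4$. The unnormalized Rademacher average is nondecreasing in the sample size, so the normalized one at size $k\ge n/2$ is at most $2\Rad_1$.

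A union bound over the two choices of $\psi_k$ now gives \eqref{eq:pop} with the stated replacement. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed

\section{Proof of Theorem~\ref{thm:recal}}\label{app:recal}

(a) Condition on $A$ and on the number $S'$ of points outside $A$ among $\Drec$ and the test example. By exchangeability, the test example lies outside $A$ with probability $S'/n$. On that event $S+1=S'$, so the algorithm returns $A$ with probability $\min\{1,\alpha n/S'\}$. The conditional miscoverage is therefore at most $\alpha$.

(b) Put $L=L_\cov(A)$. We first show that
\begin{equation}\label{eq:coin}
\E[p\mid A]\le\frac{(L-\alpha)_+}\alpha+\frac2{\sqrt{\alpha n}}.
\end{equation}
As $p\le1$, we may assume $L\le2\alpha$ and $\alpha n\ge1$. Given $A$, the count $S$ is binomial with parameters $n-1$ and $L$. Hence $\E(S-\E S)_+\le\frac12\sqrt{2\alpha n}$. Since $\alpha p\le((S+1)/n-\alpha)_+$,
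\[
\alpha\,\E[p\mid A]\le(L-\alpha)_++\frac1n+\sqrt{\frac\alpha{2n}},
\]
which gives \eqref{eq:coin}.

Averaged over the coin, the loss is at most $L_\eff(A)+Mp$. Using \eqref{eq:coin}, then \eqref{eq:covA} with $\eps_0=0$, and then \eqref{eq:pop},
\begin{align*}
\E L_\eff(\widehat C)&\le\E[L_\eff(A)+r]+\frac M\alpha\E[\eps_\cV+P(U\setminus A)]+\frac{2M}{\sqrt{\alpha n}}\\
&\le\E\inf_{\cV}\{L_\eff+\pen\}+\frac M\alpha\E[\eps_\cV+24\Rad_1]+\frac{2M}{\sqrt{\alpha n}} .
\end{align*}
Under soft screening,
\begin{equation}\label{eq:soft}
\inf_\cV\{L_\eff+\pen\}\le L_\eff(C)+\pen(C)\qquad\text{for every }C\in\cC .
\end{equation}
Indeed, if $C\notin\cV$, then $\pen(C)>M\ge L_\eff(\cZ)+\pen(\cZ)$. Finally, if $L_\cov(C)\le\alpha$, then
\[
\E\,\pen(C)\le\frac M\alpha\,\E\big(\widehat L_\cov(C)-L_\cov(C)\big)_+\le\frac M{2\sqrt{\alpha n}}.
\]
Taking the infimum over such $C$ proves the first inequality in (b). The second follows from \eqref{eq:desym}. \qed

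\section{Upper bounds for VC classes}\label{app:upper}

Let $\VC(\cC)\le d$ and $\alpha\le1/4$. Put $D=d\log(1/\alpha)\ge1$, so that $\eps_n=\sqrt{\alpha D/n}$. Let $P_k$ be the empirical measure of $k$ i.i.d.\ examples.

We use the following theorem of \citet{lls}. There is an absolute constant $c_0$ such that, if $\nu\in(0,1]$, $u\in(0,1/2]$, $s>0$ and $ku^2\nu\ge c_0(d\log(e/\nu)+s)$, then with probability at least $1-e^{-s}$,
\[
|P_km_C-Pm_C|\le u\,(\nu+P_km_C+Pm_C)\qquad\text{for all }C\in\cC .
\]

\begin{lemma}\label{lem:local}
Use soft screening with $\eps_0\le\alpha$, and suppose that $\alpha\eta n\ge D$. Then $\E\eps_\cV\le c\,\eps_n$ and $\E\Rad_\eta\le c\sqrt\eta\,\eps_n$.
\end{lemma}

\begin{proof}
For $a\in(0,1]$, let $\Delta_k(a)$ be the supremum of $|P_km_C-Pm_C|$ over all $C\in\cC\cup\{\cZ\}$ with $\min\{P_km_C,Pm_C\}\le a$. Set
\[
b=c_0\big(d\log(e/a)+s\big)/k,\qquad \nu=\max\{a,4b\},\qquad u=\sqrt{b/\nu}\le1/2 .
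\]
If $\nu\le1$, the cited theorem gives $\Delta_k(a)\le u(\nu+2a+\Delta_k(a))$ with probability at least $1-e^{-s}$. On that event $\Delta_k(a)\le6u\nu\le6\sqrt{ab}+12b$. If $\nu>1$, the last bound is trivial. Integrating over $s$,
\begin{equation}\label{eq:local}
\E\Delta_k(a)\le c\Big(\sqrt{\frac{ad\log(e/a)}k}+\frac{d\log(e/a)}k\Big).
\end{equation}
Members of $\cV$ have $\widehat L_\cov\le3\alpha$. Hence $\E\eps_\cV\le\E\Delta_n(3\alpha)\le c\,\eps_n\le c\,\alpha$.

Now condition on $\Dcal$. Members of $\cV$ have $L_\cov\le a$, where $a=\min\{1,3\alpha+\eps_\cV\}\ge\alpha$. Given that exactly $k$ signs are nonzero, desymmetrization and \eqref{eq:local} bound the expectation of $\sup_{C\in\cV}\sum_i\sigma_im_C(z_i)$ by
\[
2k\,\E\Delta_k(a)+a\sqrt k\le c\big(\sqrt{aDk}+D\big).
\]
The number $k$ is independent of $a$, with $\E k=\eta n$ and $\E a\le c\,\alpha$. By Jensen's inequality, $\E\Rad_\eta\le c(\sqrt{\eta\alpha D/n}+D/n)\le c\sqrt\eta\,\eps_n$.
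\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:minimax}(a)}
The excess loss is always at most $M$. If $\alpha n\ge D$, Theorem~\ref{thm:recal} and Lemma~\ref{lem:local} bound it by $cM\eps_n/\alpha$, which is the stated rate. \qed

\paragraph{Upper bound in Theorem~\ref{thm:minimax}(b)}
Take $c_2\ge4$. We have $\eta\le1$ and $\alpha\eta n=c_2^2\alpha^2D/\eps^2\ge D$, so Lemma~\ref{lem:local} applies. It gives
\[
\E[\eps_\cV+8\Rad_\eta/\eta]\le c\,\eps_n/\sqrt\eta=c\,\eps/c_2 .
\]
Choose $c_2$ so that this is at most $\eps/2$. Then $\E L_\cov(\widehat C)\le\alpha+\eps$ by Theorem~\ref{thm:main}(a). The lemma also gives $16M\,\E\Rad_\eta\le cM\eps_n^2/\eps$.

By Theorem~\ref{thm:main}(b) and \eqref{eq:soft}, it remains to bound $\E\,\pen(C)$ when $L_\cov(C)\le\alpha$. For $0<s\le n$, the binomial moment generating function gives $\E e^{s(\widehat L_\cov(C)-\alpha)}\le e^{\alpha s^2/n}$. Use $x_+\le e^{sx}/s$ with $s=n\eps_0/(2\alpha)$ to get
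\[
\E\,\pen(C)\le\frac{2M}{n\eps_0}\,e^{-n\eps_0^2/(4\alpha)}\le\frac{4M\alpha}{n\eps}\le\frac{4M\eps_n^2}\eps .
\]
The middle step holds because $\eps_0=\eps/2\ge2\eps_n$ implies $n\eps_0^2/(4\alpha)\ge D\ge\log(1/\alpha)$. \qed

\section{Lower bounds}\label{app:lower}

We use one standard testing bound.

\begin{lemma}\label{lem:fano}
Let $K\ge2$, let $a$ be uniform on $[K]^k$, and let the data have law $Q_a$. Suppose that $\KL(Q_a\|Q_{a'})\le\frac14\log K$ whenever $a$ and $a'$ differ in one coordinate. Then every $O_j\subseteq[K]$ computed from the data and independent randomness satisfies $\P(O_j=\{a_j\})\le3/4$.
\end{lemma}

\begin{proof}
Condition on the other coordinates of $a$. For $K\ge4$, Fano's inequality bounds the probability by $(\frac14\log K+\log2)/\log K\le3/4$. For $K\in\{2,3\}$, Pinsker's inequality bounds all pairwise total variation distances by $1/2$. The success probabilities under any two values of $a_j$ then sum to at most $3/2$.
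\end{proof}

In the next two proofs $\cX$ is a single point, $N=3n$, $k=d$ and $K=\lfloor1/(2\alpha)\rfloor\ge2$. Since $1/\alpha\le3K\le K^3$, we have $\frac13\log(1/\alpha)\le\log K\le\log(1/\alpha)$. Expectations include a uniform draw of $a\in[K]^k$.

\subsection{Lower bound in Theorem~\ref{thm:minimax}(a)}\label{app:lowa}

Let $\cZ=\{0\}\cup([k]\times[K])$, and let $C_a$ omit exactly the points $(j,a_j)$, $j\in[k]$. No member omits $0$ or two points with the same $j$, so the VC dimension is at most $k$. For any set $C$ define
\[
O_j(C)=\{i:(j,i)\notin C\},\qquad \ell(C;z)=\frac Mk\sum_{j=1}^k\ind{O_j(C)=\emptyset}.
\]
This loss is monotone and vanishes on the class.

Let $\delta=\min\{1,\sqrt{k\log K/(4\alpha N)}\}$. Under $P_a$, give mass $\alpha/k$ to each $(j,a_j)$, mass $(1+\delta)\alpha/k$ to every other pair, and the rest to $0$. This is possible because $2\alpha K\le1$. Then $L_\cov(C_a)=\alpha$, so $\OPT=0$. If $a$ and $a'$ differ in one coordinate,
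\[
\KL(P_a^N\|P_{a'}^N)=\frac{N\alpha}k\,\delta\log(1+\delta)\le\tfrac14\log K .
\]

Consider an algorithm with expected miscoverage at most $\alpha+\eps$, and write $O_j=O_j(\widehat C)$. Its expected excess loss is $Mv$, where $v=\frac1k\sum_j\P(O_j=\emptyset)$. Its miscoverage is at least
\[
\frac\alpha k\sum_j\big(\ind{O_j\ne\emptyset}+\delta\,\ind{O_j\not\subseteq\{a_j\}}\big).
\]
Taking expectations and using Lemma~\ref{lem:fano},
\[
1+\eps/\alpha\ge1-v+\delta\,(1/4-v).
\]
If $\eps\le\alpha\delta/8$, this gives $v\ge\delta/16$. Since $\delta\asymp\min\{1,\eps_n/\alpha\}$, the claim follows for small enough $c_1$. \qed

\subsection{Lower bound in Theorem~\ref{thm:minimax}(b)}

Let $\delta=8\eps/\alpha\le1/2$ and $\rho=k\log K/(8N\delta^2)$. Since $\eps\ge\eps_n$, we have $\rho\le1$. Under $P_a$, a label is a pair $(u,s)$ with independent components:
\begin{itemize}[leftmargin=1em]
\item The component $u$ equals each $(j,i)\in[k]\times[K]$ with probability $\alpha/k$, and equals $0$ otherwise.
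\item With probability $1-\rho$, the component $s$ equals $0$. Otherwise $s=(j,b)$, where $j$ is uniform on $[k]$ and, given $j$, the vector $b\in\{0,1\}^K$ has independent bits. Bit $a_j$ has mean $(1+\delta)/2$, and the others have mean $1/2$.
\end{itemize}
Let $C_a$ omit exactly the blocks $\{u=(j,a_j)\}$, $j\in[k]$. A shattered set contains at most one point for each $j$ and none with $u=0$, so the VC dimension is at most $k$.

Let $O_j(C)$ be the set of $i$ such that $C$ omits the whole block $\{u=(j,i)\}$. Define $\ell(C;(u,s))=M$ if $s=(j,b)$ and $b_i=0$ for all $i\in O_j(C)$, and $\ell=0$ otherwise. This loss is monotone. Under $P_a$,
\[
L_\eff(C)=\frac{M\rho}k\sum_j2^{-|O_j|}\big(1-\delta\,\ind{a_j\in O_j}\big),\qquad
L_\cov(C)\ge\frac\alpha k\sum_j|O_j| .
\]
The set $C_a$ has miscoverage $\alpha$, so $\OPT\le M\rho(1-\delta)/2$. If $a$ and $a'$ differ in one coordinate,
\[
\KL(P_a^N\|P_{a'}^N)=\frac{N\rho}k\cdot\frac\delta2\log\frac{1+\delta}{1-\delta}\le\frac{2N\rho\delta^2}k=\tfrac14\log K .
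\]

Checking the cases $|O|=0$, $|O|=1$ and $|O|\ge2$ shows that every $O\subseteq[K]$ satisfies
\[
2^{-|O|}\big(1-\delta\,\ind{a_j\in O}\big)-\frac{1-\delta}2+\frac{|O|-1}2\ \ge\ \frac\delta2\,\ind{O\ne\{a_j\}} .
\]
Apply this to $O_j(\widehat C)$, average over $j$, and take expectations. The coverage requirement gives $\frac1k\sum_j\E|O_j|\le1+\eps/\alpha$. Together with Lemma~\ref{lem:fano}, this yields
\[
\E\big[L_\eff(\widehat C)-\OPT\big]\ge M\rho\Big(\frac\delta8-\frac\eps{2\alpha}\Big)=\frac{M\rho\delta}{16}=\frac{M\alpha k\log K}{1024\,N\eps},
\]
which is the stated rate. \qed

\subsection{Proof of Corollary~\ref{cor:char}}

Sufficiency follows from Theorem~\ref{thm:minimax}(a). Suppose that $\VC(\cC)=\infty$. Subsets of shattered sets are shattered, so we can choose pairwise disjoint shattered sets $Z_k$ of size $2k+1$ for $k\ge1$. Identify $Z_k$ with $\{0\}\cup([k]\times[2])$. For $z\in Z_k$, let $\ell(C;z)$ be the loss of Appendix~\ref{app:lowa} with $K=2$, applied to $C\cap Z_k$. For all other $z$, let it be zero.

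Every set $C_a$ of that construction is the trace on $Z_k$ of a member of $\cC$. So the argument of Appendix~\ref{app:lowa} applies, with $K=2$, to distributions on $Z_k$. Given $n$, take $k$ so large that $\delta=1$. Then $\cE_n(\cC,\ell,0)\ge M/16$ for every $n$. \qed

\subsection{Proof of Proposition~\ref{prop:need}}

(a) Let $\cX=[4N]$, let $\Theta$ be the family of its subsets of size $2N$, and let $\cY=\{0\}\sqcup\Theta$. Set $C_\theta(x)=\{0\}$ if $x\in\theta$, and $C_\theta(x)=\{0,\theta\}$ otherwise. Each example is covered by all members or by at most one, so no pair is shattered.

Draw $\theta^*$ uniformly, and let $X$ be uniform on $\theta^*$ with $Y=0$. Then $\OPT=1$. Given a sample with $s\le N$ distinct features, each $x$ belongs to $\theta^*$ with posterior probability at least $(2N-s)/(4N-s)\ge1/3$. Hence any selected $\widehat\theta$ satisfies $\E|\theta^*\setminus\widehat\theta|\ge2N/3$ given the sample, and $C_{\widehat\theta}$ has expected loss at least $4/3$. The set $\cZ$ has loss $2$.

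(b) Let $\cX=[4N]$, $\Theta=[4q]^{\cX}$, $\cY=[4q]\sqcup\Theta$ and $C_\theta(x)=\cY\setminus\{\theta\}$. The omitted sets are disjoint, so no pair is shattered. Let $\ell(C;(x,y))=0$ if some $\theta\in\Theta\setminus C(x)$ has $\theta(x)=y$, and $\ell=1$ otherwise. This loss is monotone.

Draw $\theta^*$ uniformly, and let $X$ be uniform with $Y=\theta^*(X)$. Then $\OPT=0$. With probability at least $3/4$, the test feature does not occur in the sample, and its label is then conditionally uniform on $[4q]$. An intersection of at most $q$ members has zero loss for at most $q$ of these labels. The expected loss is thus at least $(3/4)^2>1/2$.

(c) Use the example in (b), but redefine the loss to be $1$ whenever $C(x)$ omits more than one element of $\Theta$. We still have $\OPT=0$, and the bound in (b) now applies to every output. \qed

\end{document}
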